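\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algpseudocode}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{property}[theorem]{Property}
\newtheorem{corollary}[theorem]{Corollary}

\title{Online bin stretching: How many packings must be kept?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Computer searches for lower bounds on online bin stretching store a table of packings of the items already sent, in order to know which items may follow. We determine how small this table can be if every legal continuation has to fit into one of its packings without moving earlier items. For $m$ bins of fixed integer capacity $g$, the table of Lhomme, Romane, Catusse and Brauner has worst-case size $\Theta(m^{g-1})$. A simple discarding rule reduces this to $\Theta(m^{\lfloor (g-1)/2\rfloor})$, and no correct discarding rule achieves a smaller order. For real item sizes and a fixed stretching factor $1+\varepsilon$, the optimal size is $\Theta(m^d)$, where $d\geq0$ is the integer with $\frac1{2d+3}\leq\varepsilon<\frac1{2d+1}$.

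When both inequalities are strict, the same exponent is attained online: the least number of online algorithms such that one of them always achieves the factor $1+\varepsilon$ is $m^d$, up to a polylogarithmic factor. For these values of $\varepsilon$, this also gives the exact exponent for online makespan minimization with parallel schedules, closing a gap left by Albers and Hellwig.
\end{abstract}

\section*{Introduction}

In \emph{online bin stretching}, a problem due to Azar and Regev~\cite{AR}, items arrive one at a time and each must be assigned at once to one of $m$ bins. The whole sequence is known to fit into $m$ bins of size 1, and the largest load is to be minimized. Since the work of Gabay, Brauner and Kotov~\cite{GBK}, lower bounds for small $m$ have been found by exploring a game between the algorithm and an adversary who sends the items. Lhomme, Romane, Catusse and Brauner~\cite{LRCB} obtained in this way the bound $15/11$ for 6, 7 and 8 bins.

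At each state of the game, the search has to know which items the adversary may still send. In~\cite{LRCB}, it carries a table of all the feasible packings of the previous items, and updates the table when an item is added. Reducing the cost of this dynamic program is one of the two techniques of that paper. We ask how far the table can be shortened.

Consider three bins of capacity 3 and three items of size 1. The table consists of
$$(3,0,0),\qquad (2,1,0),\qquad (1,1,1).$$
The second packing is useless, since whatever can be added to it can also be added to the first. The other two are needed: two items of size 3 fit only into $(3,0,0)$, and three items of size 2 fit only into $(1,1,1)$. If the bins may be stretched to capacity 4, however, then $(3,0,0)$ accepts every continuation.

We show that this example is typical. With integer capacity $g$, the packings in which two partly filled bins have total load $g$ can be discarded. This roughly halves the exponent of $m$ in the size of the table, and the resulting exponent is optimal. With real sizes and stretched bins, the optimal exponent is a step function of the stretching factor. One packing is enough at $4/3$, the right number is $\Theta(m)$ from there down to $6/5$, it is $\Theta(m^2)$ down to $8/7$, and so on.

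Our main result is that, away from the points $4/3,\,6/5,\,8/7,\dots$, the same exponents are attained by online algorithms running side by side. This is the model of \emph{parallel schedules} of Albers and Hellwig~\cite{AH}, in which the exponent for the factor $1+\varepsilon$ was known to lie between $\Omega(1/\varepsilon)$ and $O(\log(1/\varepsilon)/\varepsilon)$. For the factor $5/4$, for instance, their algorithm uses $O(m^{18})$ schedules, and we prove that the right number is $m^{1+o(1)}$.

Section~\ref{sec:def} gives the definitions and the known bounds. Section~\ref{sec:lb} proves the lower bound by refining constructions from~\cite{AH,BKLL}. The next three sections show that it is tight: for the exact dynamic program in Section~\ref{sec:exact}, for stretched bins in Section~\ref{sec:static}, and for online algorithms in Section~\ref{sec:online}. The consequences are collected in Section~\ref{sec:results}.

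\section{Tables of packings}\label{sec:def}

We follow the terminology of~\cite{LRCB} and assume $m\geq2$.

\begin{definition}[Instance, extension, packing]
An \emph{instance} is a finite sequence of positive numbers that can be split among $m$ bins of size 1. A possibly empty sequence $J$ is an \emph{extension} of an instance $I$ if the concatenation $I\oplus J$ is an instance. A \emph{packing of $I$} is the vector $b=(b_1\geq\dots\geq b_m)$ of the loads in some assignment of $I$ to the bins. The set of packings of $I$ with $b_1\leq1$ is denoted by $\mathcal B_I$.
\end{definition}

We say that $J$ \emph{fits into $b$ with capacity $c$} if the items of $J$ can be added to the bins of $b$ so that all $m$ loads are at most $c$. The \emph{gap} of a bin of load $x\leq1$ is $1-x$.

\begin{definition}[Complete table]
A set $\mathcal F$ of packings of $I$ is an \emph{$\varepsilon$-complete table} if every extension of $I$ fits with capacity $1+\varepsilon$ into some member of $\mathcal F$. We write $T(m,\varepsilon)$ for the least number such that every instance has an $\varepsilon$-complete table of at most that size.
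\end{definition}

Such a table is chosen with full knowledge of $I$. The online counterpart is the following.

\begin{definition}[Parallel algorithms]
We write $K(m,\varepsilon)$ for the least size of a family of deterministic online algorithms such that, on every instance, at least one of them keeps all loads at most $1+\varepsilon$.
\end{definition}

Equivalently, $\lceil\log_2K(m,\varepsilon)\rceil$ is the number of advice bits needed for the factor $1+\varepsilon$.

\begin{property}\label{prop:TK}
$T(m,\varepsilon)\leq K(m,\varepsilon)$.
\end{property}
\begin{proof}
Take the packings that the algorithms of the family produce on $I$. An extension $J$ fits into the packing of any algorithm that succeeds on $I\oplus J$.
\end{proof}

The closest earlier results are the following.
\begin{itemize}
\item The table $\mathcal B_I$ was used in the search of B\"ohm, Sgall, van Stee and Vesel\'y~\cite{BSSV}, and then by B\"ohm and Simon~\cite{BS}. Lhomme et al.~\cite{LRCB} maintain it incrementally and index it without hashing.
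\item A single algorithm cannot beat the factor $4/3$~\cite{AR}. It can achieve $139/93$ when $m\geq60000$~\cite{BLSSS}.
\item Albers and Hellwig~\cite{AH} proved that $K(m,\varepsilon)$ is bounded in $m$ for $\varepsilon>1/3$, and that in general
\begin{equation}\label{eq:AH}
K(m,\varepsilon)\leq(\lfloor 2m/\varepsilon\rfloor+1)^{\lceil\log(2/\varepsilon)/\log(1+\varepsilon/2)\rceil}.
\end{equation}
They showed that more than $\lfloor m/3\rfloor$ schedules are needed below $4/3$, and gave a second lower bound with an exponent proportional to $1/\varepsilon$.
\item Boyar, Kamali, Larsen and L\'opez-Ortiz~\cite[Theorem~3]{BKLL} bounded from below the advice needed for optimal bin packing with few item sizes. Applied to stretching, their instances give the exponent $1/(2\varepsilon)-O(1)$.
\end{itemize}

\section{Finding packings that must be kept}\label{sec:lb}

An instance has \emph{granularity $g$} if all its sizes are multiples of $1/g$. As in~\cite{AH,BKLL}, we send identical small items and then large items that fill the bins exactly. To obtain the exact exponent, we use every load below one half together with the full load.

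\begin{property}\label{prop:lb}
Let $g\geq1$, $h=\lfloor(g-1)/2\rfloor$ and $0\leq\varepsilon<1/g$. There is an instance made of items of size $1/g$ for which every $\varepsilon$-complete table has at least
$$\frac1{mg+1}\binom{m+h+1}{h+1}\;\geq\;\frac{(m+1)^h}{g\,(h+1)!}$$
members. This remains true if only extensions of granularity $g$ are considered.
\end{property}

\begin{proof}
Multiply all sizes by $g$. There are $\binom{m+h+1}{h+1}$ non-increasing vectors of length $m$ with coordinates in $\{0,\dots,h\}\cup\{g\}$. Their sums lie in $\{0,\dots,mg\}$, so at least a fraction $1/(mg+1)$ of them have the same sum $S$. Let $I$ consist of $S$ items of size 1. We show that each such vector $b$ of sum $S$ belongs to every $\varepsilon$-complete table of $I$.

Let $J$ contain one item of size $g-b_j$ for each $j$ with $b_j\neq g$. Then $J$ is an extension of $I$, and its items are larger than $g/2$. Suppose that $J$ fits into a packing $b'$ of $I$ with capacity $(1+\varepsilon)g<g+1$. The final loads are integers that are at most $g$ and add up to $mg$, so they all equal $g$. No bin receives two items of $J$. Hence $b'$ has one coordinate $g-y$ for each item $y$ of $J$, and its other coordinates equal $g$. This means that $b'=b$.

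The displayed inequality follows from $\binom{m+h+1}{h+1}\geq(m+1)^{h+1}/(h+1)!$ and $mg+1\leq(m+1)g$.
\end{proof}

\section{Discarding packings with complementary bins}\label{sec:exact}

In this section only, the bins have integer capacity $g\geq2$, all items have integer sizes, and there is no stretching. \emph{Complete} means $0$-complete for extensions with integer sizes. As before, $h=\lfloor(g-1)/2\rfloor$.

The dynamic program of~\cite{LRCB} starts from the table $\{(0,\dots,0)\}$. When an item $y$ is sent, it adds $y$ to each packing of the table in every way that respects the capacity. The table of $I$ is then $\mathcal B_I$, and the largest gap occurring in it is the size $y_{max}(I)$ of the largest item that may follow (0 if there is none).

A packing of $I$ is determined by its numbers of bins of load $1,\dots,g-1$, because the total size and the number of bins are known. Hence $|\mathcal B_I|\leq(m+1)^{g-1}$. Conversely, instances made of items of size 1 produce all $\binom{m+g}{g}$ possible packings, with only $mg+1$ different sums. For fixed $g$, the worst-case size of the table is therefore $\Theta(m^{g-1})$.

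\begin{definition}[Discarding rule]
A \emph{discarding rule} removes packings from the table after each step of the dynamic program. Its choice may depend in any way on the items sent so far. The rule is \emph{correct} if, for every instance $I$, the resulting table is not empty and its largest gap is $y_{max}(I)$.
\end{definition}

Two bins are \emph{complementary} if their loads are $x$ and $g-x$ with $0<x<g$. Pouring one into the other replaces the gaps $g-x$ and $x$ by a single gap $g$. This is the analogue for bins of a classical reduction in bin packing, which puts two items of total size $g$ together~\cite{MT}. The next property shows that the pouring never has to be carried out.

\begin{property}\label{prop:discard}
If $\mathcal F\subseteq\mathcal B_I$ is complete, then it remains complete after removing all packings that have two complementary bins.
\end{property}

\begin{proof}
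Let $J$ be an extension of $I$. Among the packings of $\mathcal B_I$ into which $J$ fits, choose $b$ with the least number $p$ of non-full bins. The $p$ nonzero gaps of $b$, seen as items, form an extension $G$ of $I$. So $G$ fits into some $b'\in\mathcal F$, and then $J$ fits into $b'$ as well. The total size of $G$ equals the total gap of $b'$, so each non-full bin of $b'$ receives an item of $G$. Thus $b'$ has at most $p$ non-full bins.

Suppose that $b'$ has two complementary bins. Pouring one into the other gives a packing of $\mathcal B_I$ with at most $p-1$ non-full bins, into which $J$ still fits. This contradicts the choice of $b$. Hence $b'$ is not removed.
\end{proof}

\begin{theorem}\label{thm:exact}
The rule that discards all packings with two complementary bins is correct, and its tables have at most $(2m+1)^h$ members. Every correct discarding rule keeps at least $\binom{m+h+1}{h+1}/(mg+1)$ packings on some instance.
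\end{theorem}

\begin{proof}
The initial table is complete. If $J$ is an extension of $I\oplus y$, then $y\oplus J$ is an extension of $I$, so a step of the dynamic program preserves completeness. By Property~\ref{prop:discard}, so does the rule. The table of $I$ is thus a complete subset of $\mathcal B_I$, and its largest gap is $y_{max}(I)$.

Take a packing that is kept, and let $n_x$ be its number of bins of load $x$. For $1\leq x\leq h$, one of $n_x$ and $n_{g-x}$ is zero, so both are determined by $n_x-n_{g-x}\in\{-m,\dots,m\}$. If $g$ is odd, the total size of $I$ then determines $n_g$. If $g$ is even, it determines $n_{g/2}+2n_g$, and hence both numbers, since $n_{g/2}\leq1$. Finally, $m$ determines $n_0$. This proves the upper bound.

Now consider any correct rule, and let $J$ be an extension of $I$. The table of $I\oplus J$ is not empty, and each of its members was obtained by adding $J$ to a member of the table of $I$. So the table of $I$ is complete, and Property~\ref{prop:lb} applies.
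\end{proof}

\section{Stretching the bins to shorten the table}\label{sec:static}

We return to real sizes and bins of size 1. In this section and the next one, we fix an integer $d\geq0$ and write
$$k=2d+3,\qquad \delta=1/k.$$

With capacity $1+\delta$, two bins can be treated as complementary as soon as their total load is within $\delta$ of 1. Their contents then fit into one stretched bin, and everything that could have been added to them fits into the other. We apply this idea after sorting the gaps into $k$ intervals.

\begin{definition}[Labels]
For $b\in\mathcal B_I$, the \emph{label} of a bin is the least $i\in\{0,\dots,k-1\}$ such that its gap is at most $(i+1)\delta$. Given any list of $m$ labels, in which the label $i$ occurs $n_i$ times, we set
$$\Delta_i=n_{k-1-i}-n_i\qquad(0\leq i\leq d).$$
\end{definition}

A bin with label $i$ has load at most $1-i\delta$. To \emph{pair} a list of labels is to form as many disjoint pairs with sum $k-1$ as possible. The unpaired labels are determined by $(\Delta_0,\dots,\Delta_d)$ and $m$. This is clear for all labels except the middle label $d+1$. That label is left unpaired at most once, and the parity of $m$ decides whether it is. The number of pairs is then determined too.

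This suggests keeping one packing for each value of $(\Delta_0,\dots,\Delta_d)$. The following property saves one coordinate.

\begin{property}\label{prop:raise}
Let two lists of $m$ labels have the same $\Delta_1,\dots,\Delta_d$, and let their remaining coordinates be $\Delta_0\leq\Delta_0^*$. Then some labels of the first list can be increased so that $\Delta_0$ becomes $\Delta_0^*$ and $\Delta_1,\dots,\Delta_d$ do not change.
\end{property}

\begin{proof}
Each of the following operations only increases labels, adds exactly 1 to $\Delta_0$, and preserves $\Delta_1,\dots,\Delta_d$:
\begin{itemize}
\item replace a label $0$ by $d+1$;
\item replace a label $d+1$ by $k-1$;
\item for some $1\leq i\leq d$, replace a label $i$ by $d+1$ and a label $k-1-i$ by $k-1$.
\end{itemize}
If none of them applies, then $\Delta_0=n_{k-1}=m-\sum_{i=1}^d|\Delta_i|$. No list with the same $\Delta_1,\dots,\Delta_d$ has a larger $\Delta_0$. So an operation is available as long as $\Delta_0<\Delta_0^*$.
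\end{proof}

\begin{theorem}\label{thm:static}
For every $m$ and $d$, we have $T\!\left(m,\frac1{2d+3}\right)\leq(2m+1)^d$.
\end{theorem}

\begin{proof}
Let $I$ be an instance. For each value of $(\Delta_1,\dots,\Delta_d)$ that occurs in $\mathcal B_I$, choose a packing $b^*\in\mathcal B_I$ with this value and with the largest $\Delta_0$. Pair its labels, and in each pair pour one bin into the other. One bin becomes empty, and the other has load at most $2-(k-1)\delta=1+\delta$. Put the resulting packing in the table. The table has at most $(2m+1)^d$ members.

Let $J$ be an extension of $I$. An assignment of $I\oplus J$ to unit bins gives a packing $b\in\mathcal B_I$ and splits $J$ into $m$ possibly empty groups, one for each bin. Give each group the label of its bin in $b$. A group with label $i$ has total size at most $(i+1)\delta$, and this stays true when its label is increased.

Let $b^*$ be the packing chosen for the vector $(\Delta_1,\dots,\Delta_d)$ of $b$. By Property~\ref{prop:raise}, we can increase the labels of the groups until they have the same vector $(\Delta_0,\dots,\Delta_d)$ as $b^*$. After pairing, the groups and the bins of $b^*$ have the same number of pairs and the same unpaired labels.

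Each pair of groups has total size at most $(i+1)\delta+(k-i)\delta=1+\delta$, and we place it in its own emptied bin. Each unpaired group with label $i$ goes to its own unpaired bin with label $i$, whose load becomes at most $1-i\delta+(i+1)\delta=1+\delta$.
\end{proof}

For $d=0$, the theorem says that every instance has a single packing into which all its extensions fit with capacity $4/3$. This limits the shape of lower bound proofs. Suppose that an adversary fixes an instance $I$ in advance, looks at how it was packed, fixes an extension $J$, and otherwise only decides when to stop. Such an adversary cannot prove more than $4/3$, whatever $m$ and the item sizes are.

\section{Building the packings online}\label{sec:online}

The table of Theorem~\ref{thm:static} is obtained by repacking $I$, which an online algorithm cannot do. We now pair items instead of bins. Items of nearly complementary sizes can be put together as they arrive, so only the difference between their numbers has to be known in advance.

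The difficulty is that each such pair, taken out of an offline packing, costs an error of up to $\delta$, and these errors add up in a bin that loses several items. We therefore pair only a small fraction of the items, which can be taken from distinct offline bins. For all other large items, space is reserved in advance from approximate counts, and there are few such counts to try. Rounding sizes and reserving space for them is standard~\cite{HS,AH}, and approximate counts have been used to shorten advice before~\cite{AH,BNV}.

Fix $\varepsilon>\delta$. Choose an integer $L\geq4$ with $4/L\leq\varepsilon-\delta$, and set
$$\eta=1/L,\qquad\gamma=\delta\eta.$$

\begin{definition}[Class and type]
An item is \emph{small} if its size is at most $\delta$, and \emph{large} otherwise. A large item has \emph{class} $i\in\{1,\dots,k-1\}$ if its size lies in $(i\delta,(i+1)\delta]$. Its \emph{type} is its size rounded up to a multiple of $\gamma$.
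\end{definition}

There are fewer than $kL$ types. Since $\delta$ is a multiple of $\gamma$, the type of an item determines its class. A unit bin holds fewer than $k$ large items, so replacing them by their types adds less than $k\gamma=\eta$ to its load.

Counts will be rounded down to the set
$$A=\{0\}\cup\left\{\lceil(1+\gamma)^j\rceil \;:\; j\in\mathbb N,\ (1+\gamma)^j\leq km\right\},$$
where $\mathbb N$ includes 0. This set has at most $2+\log_{1+\gamma}(km)$ elements. For an integer $0\leq n\leq km$, the largest $a\in A$ with $a\leq n$ satisfies $a\geq n/(1+\gamma)$, and hence $n-a\leq\gamma n$.

Consider an instance with $n_\sigma$ items of type $\sigma$. Let $a_\sigma$ be $n_\sigma$ rounded down to $A$, let $e_\sigma=n_\sigma-a_\sigma$, and let $E_i$ be the sum of $e_\sigma$ over the types of class $i$. Then
\begin{equation}\label{eq:surplus}
e_\sigma\leq\gamma n_\sigma\qquad\text{and}\qquad\sum_{i=1}^{k-1}E_i\leq\gamma km=\eta m.
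\end{equation}

\begin{definition}[Guess]
A \emph{guess} consists of one element of $A$ for each type, integers $D_1,\dots,D_d\in\{-m,\dots,m\}$, and a bit $\pi$. It is \emph{right} for the instance above if the elements of $A$ are the numbers $a_\sigma$, and
$$D_i=E_i-E_{k-1-i}\quad(1\leq i\leq d),\qquad\pi=E_{d+1}\bmod2.$$
\end{definition}

By~\eqref{eq:surplus}, every instance has a right guess. A guess defines a list of \emph{slots}, each meant to receive one item:
\begin{itemize}
\item for each type $\sigma$, there are $a_\sigma$ \emph{type slots} of size $\sigma$;
\item for each class $i$, there are $u_i$ \emph{class slots} of size $(i+1)\delta$, where $u_{d+1}=\pi$, $u_{k-1}=0$, and
$$u_i=\max\{D_i,0\},\qquad u_{k-1-i}=\max\{-D_i,0\}\qquad(1\leq i\leq d).$$
\end{itemize}
With the right guess, $E_i-u_i\geq0$ items of class $i$ have no slot. For $1\leq i\leq d$, this number is the same for the classes $i$ and $k-1-i$, and for the class $d+1$ it is even. These items will be packed in pairs, except those of class $k-1$, which are packed alone. The number of bins needed for them is
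\begin{equation}\label{eq:q}
q=\sum_{i=1}^d\min\{E_i,E_{k-1-i}\}+\left\lfloor\frac{E_{d+1}}2\right\rfloor+E_{k-1}\;\leq\;\eta m.
\end{equation}
The algorithm does not know $q$. The key point is that the slots always leave that many bins free.

\begin{property}\label{prop:slots}
The slots of the right guess fit into $m-q$ bins of capacity $1+\delta+2\eta$.
\end{property}

\begin{proof}
Take an assignment of the large items of the instance to $m$ unit bins. We first select $e_\sigma$ items of each type $\sigma$, in such a way that no bin contains two selected items. Form a bipartite graph with $e_\sigma$ copies of each type $\sigma$ on one side and the bins on the other. A copy of $\sigma$ is adjacent to all bins that contain an item of type $\sigma$. Let $X$ be a set of copies, and let $\Sigma$ be the set of types occurring in $X$. By~\eqref{eq:surplus},
$$|X|\leq\gamma\sum_{\sigma\in\Sigma}n_\sigma\leq\frac1k\sum_{\sigma\in\Sigma}n_\sigma.$$
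A bin holds fewer than $k$ large items, so $X$ has at least $|X|$ neighbors. Hall's theorem gives a matching that covers all the copies, and this matching defines the selection.

Remove the selected items, and \emph{mark} each bin that loses an item with the class of this item. Exactly $E_i$ bins have mark $i$. Exactly $a_\sigma$ items of type $\sigma$ remain, and we replace them by the type slots. An unmarked bin now has load at most $1+\eta$, and a bin with mark $i$ has load at most $1-i\delta+\eta$. A bin with mark $k-1$ is empty, because an item larger than $1-\delta$ shares its bin with no other large item.

For each class $i$, put the $u_i$ class slots into $u_i$ different bins with mark $i$. The load of such a bin is at most
$$1-i\delta+\eta+(i+1)\delta=1+\delta+\eta.$$
For each $i\leq k-2$, there remain $E_i-u_i$ bins with mark $i$ and no class slot. All these bins can be grouped into pairs whose marks add up to $k-1$. In each pair, pour one bin into the other. The resulting load is at most
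$$2-(k-1)\delta+2\eta=1+\delta+2\eta.$$
Each pair yields one empty bin. Together with the bins with mark $k-1$, this makes $q$ empty bins.
\end{proof}

We can now describe the online algorithm attached to a guess. It is convenient to give it an unlimited supply of bins, and to prove afterwards that it uses at most $m$ of them when the guess is right.

Before the first item, the algorithm packs its slots into the least possible number of bins of capacity $1+\varepsilon$. These are the \emph{planned bins}. Later it may open \emph{extra bins}, for small items, and \emph{pair bins}, for large items. The \emph{reserved load} of a planned or extra bin is the total size of its slots, occupied or not, plus the total size of its small items. Each item is placed by Algorithm~\ref{alg:place}.

\begin{algorithm}[ht]
\caption{Placing an item $y$}\label{alg:place}
\begin{algorithmic}[1]
\If{$y$ is small}
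  \If{some planned or extra bin has reserved load at most $1+\varepsilon-y$}
    \State put $y$ in the first such bin
  \Else
    \State put $y$ in a new extra bin
  \EndIf
\Else
  \State let $\sigma$ be the type of $y$, and $i$ its class
  \If{a type slot for $\sigma$ is free}
    \State put $y$ in the first such slot
  \ElsIf{a class slot for $i$ is free}
    \State put $y$ in the first such slot
  \ElsIf{some pair bin holds exactly one item, and this item has class $k-1-i$}
    \State put $y$ in the first such bin
  \Else
    \State put $y$ in a new pair bin
  \EndIf
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{property}\label{prop:alg}
With the right guess, the algorithm uses at most $m$ bins, and all loads are at most $1+\varepsilon$.
\end{property}

\begin{proof}
The load of a planned or extra bin is at most its reserved load, which never exceeds $1+\varepsilon$. The load of a pair bin is at most $(i+1)\delta+(k-i)\delta=1+\delta$.

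By the end of the instance, all slots are occupied, and exactly $E_i-u_i$ items of class $i$ have gone to pair bins. At no time do two pair bins hold single items whose classes add up to $k-1$. Hence all these items end up paired, except those of class $k-1$, and there are exactly $q$ pair bins. Since $\delta+2\eta\leq\varepsilon$, Property~\ref{prop:slots} shows that there are at most $m-q$ planned bins. This concludes the proof if no extra bin is opened.

Suppose now that an extra bin is opened and that more than $m$ bins are used. Apart from the last extra bin, there are then at least $m-q\geq(1-\eta)m$ planned or extra bins. When the last extra bin was opened, each of them refused a small item, so each has reserved load more than $1+\varepsilon-\delta\geq1+4\eta$. As $\eta\leq1/4$, the final total reserved load is more than
$$(1-\eta)(1+4\eta)\,m\geq(1+2\eta)\,m.$$

On the other hand, the items have total size at most $m$. There are at most $km$ type slots, and each exceeds its item by less than $\gamma$. By~\eqref{eq:surplus}, there are at most $\eta m$ class slots, and each exceeds its item by less than $\delta$. The total reserved load is therefore at most $m+\eta m+\delta\eta m\leq(1+2\eta)m$, a contradiction.
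\end{proof}

\begin{theorem}\label{thm:online}
Let $\varepsilon>\frac1{2d+3}$, and let $k$, $L$ and $\gamma$ be as above. For every $m$,
$$K(m,\varepsilon)\leq2\,(2m+1)^d\left(2+\log_{1+\gamma}(km)\right)^{kL}.$$
\end{theorem}

\begin{proof}
Take one algorithm for each guess. An algorithm that would need more than $m$ bins puts all remaining items in the first bin instead. By Property~\ref{prop:alg}, the algorithm with the right guess never does so, and it achieves the factor $1+\varepsilon$. The right-hand side bounds the number of guesses.
\end{proof}

\section{Results}\label{sec:results}

We begin with the dynamic program of~\cite{LRCB}.

\begin{corollary}
Consider the worst-case table size of the best correct discarding rule.
\begin{itemize}
\item For fixed $g$ and growing $m$, it is $\Theta(m^{\lfloor(g-1)/2\rfloor})$, against $\Theta(m^{g-1})$ without discarding.
\item For fixed $m$ and growing $g$, it is $\Theta(g^{m-1})$, as it is without discarding.
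\end{itemize}
\end{corollary}

\begin{proof}
The first statement follows from Theorem~\ref{thm:exact}. For the second, the lower bound of that theorem is at least $(g/2)^m/(m!\,(mg+1))$. Moreover $|\mathcal B_I|\leq(g+1)^{m-1}$, since $m-1$ loads determine the last one.
\end{proof}

At the granularity $g=11$ of the bound $15/11$, the exponent of $m$ thus drops from 10 to 5, and it cannot drop further. We now turn to stretched bins.

\begin{theorem}\label{thm:main}
Let $d\geq0$ be an integer, and fix $\varepsilon$ with $\frac1{2d+3}\leq\varepsilon<\frac1{2d+1}$. For every $m$,
$$\frac{(m+1)^d}{(2d+1)\,(d+1)!}\leq T(m,\varepsilon)\leq(2m+1)^d.$$
If moreover $\varepsilon>\frac1{2d+3}$, then there is a constant $C$, depending only on $\varepsilon$, such that
$$K(m,\varepsilon)=\Omega(m^d)\qquad\text{and}\qquad K(m,\varepsilon)=O(m^d\log^Cm).$$
In this case, the advice complexity of the factor $1+\varepsilon$ is $d\log_2m+O(\log\log m)$.
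\end{theorem}

\begin{proof}
The lower bounds follow from Property~\ref{prop:lb} with $g=2d+1$, and from Property~\ref{prop:TK}. The upper bounds are Theorems~\ref{thm:static} and~\ref{thm:online}.
\end{proof}

Table~\ref{tab:exp} compares the exact exponent with the previous upper bound. For $d=0$, the constant bound of~\cite{AH} on $K(m,\varepsilon)$ remains better than ours.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Stretching factor $1+\varepsilon$ & $5/4$ & $7/6$ & $9/8$ & $11/10$\\
\hline\hline
Exponent in the upper bound~\eqref{eq:AH} of~\cite{AH} & 18 & 32 & 46 & 62\\
\hline
Exact exponent (Theorem~\ref{thm:main}) & 1 & 2 & 3 & 4\\
\hline
\end{tabular}
\caption{Exponent of $m$ in the number of parallel algorithms}\label{tab:exp}
\end{table}

The theorem can also be read as giving the best factor for a given number of algorithms.

\begin{corollary}
Let $\alpha>0$ be a real number that is not an integer. The infimum of the stretching factors achievable with at most $m^\alpha$ parallel algorithms tends to
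$$1+\frac1{2\lfloor\alpha\rfloor+3}$$
as $m$ tends to infinity.
\end{corollary}

\begin{proof}
Let $d=\lfloor\alpha\rfloor$. For each fixed $\varepsilon>\frac1{2d+3}$, Theorem~\ref{thm:online} gives $K(m,\varepsilon)\leq m^\alpha$ for large $m$. Property~\ref{prop:lb} with $g=2d+3$ gives $K(m,\varepsilon)=\Omega(m^{d+1})$, uniformly over $\varepsilon<\frac1{2d+3}$.
\end{proof}

Finally, the exponent does not depend on knowing the optimum. We use the following reduction~\cite[Theorem~1]{AH}. Suppose that a family of $l$ online algorithms is $\rho$-competitive for makespan minimization on $m$ identical machines when the optimal makespan is given. Then, for any $0<\varepsilon'\leq1$, there is a $(\rho+\varepsilon')$-competitive algorithm that is not given the optimum and maintains
$$l\cdot\left\lceil\log(1+6\rho/\varepsilon')\,/\log(1+\varepsilon'/(3\rho))\right\rceil$$
parallel schedules.

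\begin{theorem}
Let $d\geq0$ be an integer, and fix $\varepsilon$ with $\frac1{2d+3}<\varepsilon<\frac1{2d+1}$. The least number of parallel schedules with which a deterministic online algorithm is $(1+\varepsilon)$-competitive for makespan minimization on $m$ identical machines is $\Omega(m^d)$ and $O(m^d\log^Cm)$, where $C$ depends only on $\varepsilon$.
\end{theorem}

\begin{proof}
The schedules that such an algorithm holds after a bin stretching instance $I$ form an $\varepsilon$-complete table, so Theorem~\ref{thm:main} gives the lower bound. For the upper bound, choose $\varepsilon_0$ with $\frac1{2d+3}<\varepsilon_0<\varepsilon$. After scaling by the given optimum, the family of Theorem~\ref{thm:online} for $\varepsilon_0$ is $(1+\varepsilon_0)$-competitive. Apply the reduction with $\rho=1+\varepsilon_0$ and $\varepsilon'=\varepsilon-\varepsilon_0$.
\end{proof}

\section{Conclusion and perspectives}

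Identical small items followed by items larger than half a bin already force the largest possible exponent of $m$. We proved this for the exact dynamic program, for tables with stretched bins and, away from the points $\varepsilon=1/(2d+3)$, for parallel online algorithms. In each case the matching upper bound comes from pairing complementary sizes, after which only the differences between their numbers matter.

Our lower bounds concern lists of packings in which earlier items are not moved. They do not restrict other ways of computing $y_{max}$, such as calling a solver on the list of items. We have not implemented the rule of Section~\ref{sec:exact}, and since its gain is asymptotic in $m$, its effect on searches with few bins remains to be measured.

Two questions are left open in the online model. At $\varepsilon=1/(2d+3)$ exactly, our bounds only place the exponent of $K(m,\varepsilon)$ between $d$ and $d+1$. We also do not know whether the polylogarithmic factor is needed for $d\geq1$.

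\end{document}
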